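\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cZ}{\mathcal Z}
\title{Replicable Learning with an Approximate Marginal:\\
Exact Rates Within and Across Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Strictly replicable realizable learning is much cheaper when the instance marginal is known than when it is unknown. We ask how accurately the marginal has to be known. Suppose its density is known up to a factor $\kappa$. For classes of size at most $M$, with $M\ge\rho^{-2}$ and $\eps,\delta,\rho$ below an absolute constant, we prove that the worst-case sample complexity is
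\[
\Theta\left(\frac1\eps\min\left\{\frac{\kappa(\log M)^{3/2}}\rho,
\frac{(\log M)^2}{\rho^2}\right\}+\frac{\log(1/\delta)}\eps\right).
\]
Constant-factor knowledge is therefore as good as exact knowledge, and it stops helping at $\kappa\asymp\sqrt{\log M}/\rho$. The learner fits a deliberately diverse ensemble and takes a majority of three. It needs to know only the measure that scores its errors; the training marginal may be any distribution that dominates this measure. We also let the two runs sample from different marginals in the same band. For $\kappa\ge2$ the complexity then becomes $\Theta((\kappa(\log M)^2/\rho+\log(1/\delta))/\eps)$, a third rate between the known-marginal and distribution-free ones. Both lower bounds allow improper learners, and both come from simulating label noise inside a small realizable class.
\end{abstract}
\tableofcontents

\section{Introduction}
A replicable learner, in the sense of Impagliazzo, Lei, Pitassi, and Sorrell \cite{ILPS}, returns the same classifier on two independent samples with probability $1-\rho$, provided that the two runs share their random seed. The cost of this guarantee depends on what the learner knows about the population. Consider realizable learning of at most $M$ classifiers at fixed accuracy and confidence, and put $L=\log M$. Answering a question of Larsen, Mathiasen, Pabbaraju, and Svendsen \cite{LMPS}, Zhang \cite{Zhang} showed that an unknown marginal costs $\Theta(L^2/\rho^2)$ samples, while an exactly known marginal costs $O(L^{3/2}/\rho)$.

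Exact knowledge is a strong assumption, and the second bound uses it in an essential way. Its proof compares each run with an ideal output law determined by the target. The comparison works because a control variate, integrated against the true marginal, makes every risk estimate unbiased. If the assumed density is wrong by a constant factor, the bias can exceed the standard deviation by a factor $\sqrt L$, and the proof gives only $L^2/\rho$. This leads to our question: \emph{does the known-marginal advantage survive when the marginal is known only roughly?}

\paragraph{Resolution of the question.}
It survives in full, as long as both runs sample the same population. It is partly lost when they do not. The table lists the optimal rates at fixed accuracy and confidence for $M\ge\rho^{-2}$.
\begin{center}
\begin{tabular}{llll}
\toprule
Knowledge of the marginal & Marginals of the two runs & Rate & Reference\\
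\midrule
exact & equal & $L^{3/2}/\rho$ & \cite{Zhang}, Theorem~\ref{thm:band}\\
up to a factor two & equal & $L^{3/2}/\rho$ & Theorem~\ref{thm:band}\\
up to a factor two & possibly different & $L^2/\rho$ & Theorem~\ref{thm:cross}\\
none & equal & $L^2/\rho^2$ & \cite{Zhang}\\
\bottomrule
\end{tabular}
\end{center}
The third row shows why the second needs a new method. A learner that stays close to an ideal law determined by the target also replicates across populations, so it must pay $L^2/\rho$. To do better, its typical output has to depend on the part of the marginal that it does not know.

\paragraph{Three difficulties and how they are handled.}
The first is to make biased risk estimates repeatable. We fit a mixture of hypotheses by a convex program that rewards disagreement among its members. The reward gives the program large curvature. A majority of three then suppresses the region where the mixture is nearly unanimous. With $n$ samples, the resulting estimates have error of order $L/n$ but fluctuations of order only $\sqrt L/n$.

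The second is that replication lower bounds use continuous families, whereas our classes are finite. Discretizing a product of thresholds loses logarithmic factors \cite{LMPS,Zhang}. We instead attach random tags to the instances and let each hypothesis read one tag. Then $e^{O(w)}$ deterministic hypotheses imitate label noise on $w$ observations.

The third is to make a change of population move the target quickly. Reweighting the positive examples of a tagged hypothesis shifts every noisy label in the same direction. But reweighting can increase a small noise level only geometrically. We therefore move a patch of noise along an expander graph, so that the next region to be changed is always noisy already.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=*,itemsep=.4em]
\item \textbf{Only the scoring measure has to be known.}
Given a measure $\nu$, one proper learner replicably reaches $\nu$-error $\alpha$ from $O((L^{3/2}/\rho+\log(1/\delta))/\alpha)$ samples of any unknown marginal $p\ge\nu$ (Theorem~\ref{thm:cover}). The known-marginal bound of \cite{Zhang} is the case $p=\nu$.
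\item \textbf{The exact price of approximate knowledge.}
We determine the joint dependence on $M,\kappa,\eps,\delta,\rho$ up to absolute constants (Theorem~\ref{thm:band}). The formula passes from the known-marginal rate to the distribution-free rate as $\kappa$ grows.
\item \textbf{The exact price of changing the population.}
When the two marginals may differ, the replication term is $(L^{3/2}+(\kappa-1)L^2)/(\eps\rho)$, in a range that includes every $\kappa\ge2$ (Theorem~\ref{thm:cross}). A relative difference of order $L^{-1/2}$ between the populations is free.
\end{enumerate}

\paragraph{Reading order.}
Section~\ref{sec:model} defines the two interfaces. Section~\ref{sec:modules} describes each learner and states its guarantee. Appendix~\ref{app:map} indexes the proofs, which fill the remaining appendices.

\paragraph{Related work.}
The closest work is \cite{Zhang}. We use its distribution-free learner as a black box. We also borrow its truncated-power weights, control variates, empirical-error budget, and square-mass parametrization. Its explicit known-marginal lower bound is short of $L^{3/2}/\rho$ by a factor $\log^{3/2}(L/\rho)$; the case $\kappa=1$ of Theorem~\ref{thm:band} removes that factor. Hopkins, Impagliazzo, and Ye \cite{HIY} study another kind of partial knowledge, namely a shared unlabeled sample, and obtain quadratic agnostic rates. Bun et al.\ \cite[Lemma C.3]{BGH} bound the effect on replicability of a total-variation shift of order $1/n$ between the runs. Papamichalis et al.\ \cite{PRP} treat population mismatch in conformal prediction. Density-ratio assumptions are standard under covariate shift; see \cite{BU}.

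Several ingredients are classical. The diversity reward is the ensemble ambiguity of Krogh and Vedelsby \cite{KV}, which also drives negative-correlation learning \cite{LY}. Majorities of three remove logarithms from PAC error bounds \cite{AHLZ}; here they control sensitivity. Normalizing truncated powers by a moving level is the entmax map \cite{PNM}. Our noise simulation is a form of Wyner's soft covering \cite{Wyner}. The first lower bound replaces the isoperimetry of \cite{HIKLY,Zhang} by a divergence computation in the style of fingerprinting \cite{DSSUV}; a smooth potential of output probabilities also appears in \cite{ZhangPointwise}. The second uses a lamplighter graph, whose mixing is studied in \cite{PR}.

\section{Model and notation}\label{sec:model}
Let $H$ be a class of $m\ge2$ measurable Boolean functions on $X$. A sample from a marginal $p$ consists of independent pairs $(X_i,Y_i)$ with $X_i\sim p$ and $Y_i=h^*(X_i)$, for an unknown target $h^*\in H$. For a measure $\nu$ and functions $f,g:X\to[0,1]$, put $d_\nu(f,g)=\int|f-g|\,d\nu$.

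The learner is given a measure $\nu$ and a number $\kappa\ge1$. It is promised that the marginal lies in the band
\[
\cB(\nu,\kappa)=\{\text{probability measures }p:\ \nu\le p\le\kappa\nu\}.
\]
Thus $\kappa=1$ means that $p$ is known. A promise $\mu/c\le p\le c\mu$ corresponds to $\nu=\mu/c$ and $\kappa=c^2$. The density $dp/d\nu$ need not have any regularity.

\begin{definition}
A learner $\cA$ with sample budget $n$ and seed $r$ is \emph{valid} if, for all $h^*\in H$ and $p\in\cB(\nu,\kappa)$,
\[
\Pr[d_p(\cA(S;r),h^*)>\eps]\le\delta,\qquad
\Pr[\cA(S;r)\ne\cA(S';r)]\le\rho,
\]
where $S,S'$ are samples of size $n$ from $p$ and $S,S',r$ are independent. It is \emph{valid across populations} if the second inequality also holds when $S'$ comes from any other $p'\in\cB(\nu,\kappa)$, with the same target.
\end{definition}

Outputs are compared as functions on all of $X$, and the learner has no randomness other than $r$. Our learners are proper. Our lower bounds use finite domains and allow arbitrary Boolean outputs. Let $N(M,\kappa)$ and $N^\times(M,\kappa)$ be the suprema, over $X$, $\nu$, and $|H|\le M$, of the least sample budgets in the two interfaces. Matching bounds are stated for
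\begin{equation}\label{eq:domain}
0<\eps,\delta,\rho\le c_0,\qquad M\ge\rho^{-2},\qquad L=\log M,
\end{equation}
where $c_0\le10^{-3}$ is a sufficiently small absolute constant. Some lower limit on $M$ is necessary: for $\kappa=1$ and fixed $M$, the cost is only logarithmic in $1/\rho$ \cite[Theorem 3.5]{Zhang}. Logarithms are natural and implied constants are absolute.

To \emph{sample by clocks} from a law $P$ on $H$ means to return the minimizer of $E_h/P(h)$, where the $E_h$ are independent standard exponentials stored in the seed.

\section{Statistical modules and their guarantees}\label{sec:modules}
\subsection{A known scoring measure: fit a diverse ensemble and let it vote}
The inputs are $\nu$, a tolerance $\alpha$, and a sample of size $n$. The seed supplies independent uniform weights $t_1,\ldots,t_n\in[0,1]$. For a probability vector $\pi$ on $H$, write $f_\pi=\sum_h\pi_hh$ and $u_i(\pi)=|f_\pi(X_i)-Y_i|$. Let $\hat\pi$ minimize the strictly convex function
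\begin{equation}\label{eq:program}
F(\pi)=\sum_{i=1}^nt_i^2\Bigl(u_i(\pi)+\tfrac12u_i(\pi)^2\Bigr)
-\frac n8\int f_\pi(1-f_\pi)\,d\nu+\sum_h\pi_h\log\pi_h .
\end{equation}
Put $f=f_{\hat\pi}$ and $g=3f^2-2f^3$. Then $g(x)$ is the probability that a majority of three independent draws from $\hat\pi$ labels $x$ by one. Give each hypothesis the score $s_h=d_\nu(h,g)$, and sample by clocks from
\begin{equation}\label{eq:sampler}
P(h)=\left(\frac{\tau-s_h}{\alpha/2}\right)_+^k,\qquad k=\max\{4,\lceil2\log m\rceil\},
\end{equation}
where $\tau$ makes the total mass one.

\begin{theorem}[Learning from any dominating marginal]\label{thm:cover}
Let $0<\alpha,\delta,\rho<1$ and
\[
n\ge\max\left\{\frac{640k\sqrt{\log m}}{\alpha\rho},\ \frac{72\log(m/\delta)}\alpha\right\}.
\]
For every target and every probability measure $p\ge\nu$, the output $\hat h$ satisfies $\Pr[d_\nu(\hat h,h^*)>\alpha]\le\delta$, and two runs on samples from $p$ disagree with probability at most $\rho$.
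\end{theorem}
Appendix~\ref{app:ensemble} contains the proof. No upper bound on $p$ is assumed. For example, let $\mu$ be a known test marginal and let the unknown training marginal satisfy $\mu\le Bp$. Taking $\nu=\mu/B$ and $\alpha=\eps/B$ gives replicable test error $\eps$ from $O(B((\log m)^{3/2}/\rho+\log(1/\delta))/\eps)$ samples.

\subsection{One population: pay linearly for the width of the band}
Run the preceding learner with $\alpha=\eps/(8\kappa)$. If its output has empirical error above $\eps/2$, replace it by the first consistent hypothesis in a fixed order. This check keeps $\kappa$ out of the confidence term. When $\kappa>\sqrt L/\rho$, ignore $\nu$ and use the distribution-free learner of \cite{Zhang}.

\begin{theorem}[Exact rate for an approximate marginal]\label{thm:band}
On \eqref{eq:domain}, for every $\kappa\ge1$,
\[
N(M,\kappa)=\Theta\left(\frac1\eps\min\left\{\frac{\kappa L^{3/2}}\rho,\frac{L^2}{\rho^2}\right\}
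+\frac{\log(1/\delta)}\eps\right).
\]
The upper bound does not need the condition $M\ge\rho^{-2}$.
\end{theorem}
Appendices~\ref{app:ensemble} and~\ref{app:band} prove the two directions. The hard instance has $\Theta(L)$ blocks. A block changes its label in three stages: its mass falls to the bottom of the band, its labels pass from zero to one through simulated noise, and its mass rises again. An accurate learner must change its answer somewhere on this path. Doing so in the middle stage costs the first term of the minimum. Doing so in an outer stage costs the second.

\subsection{Two populations: pay for the bias}
Here we adapt the control-variate learner of \cite{Zhang}. Split the sample into two halves of size $n_0$, and let $g$ be the first hypothesis consistent with the first half. On the second half compute
\begin{equation}\label{eq:control}
s_h=d_\nu(h,g)+\frac1{\kappa n_0}\sum_{i}\bigl(\ind\{h(X_i)\ne Y_i\}-\ind\{h(X_i)\ne g(X_i)\}\bigr).
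\end{equation}
Sample by clocks with weights $e^{-\lambda s_h}$, where $\lambda=8\kappa\log(16m/\rho)/\eps$. Then apply the same empirical check.

\begin{theorem}[Exact rate across populations]\label{thm:cross}
On \eqref{eq:domain}, if $\kappa-1\ge\rho/c_0$ or $\kappa-1\le L^{-1/2}$, then
\[
N^\times(M,\kappa)=\Theta\left(\frac{L^{3/2}+(\kappa-1)L^2}{\eps\rho}+\frac{\log(1/\delta)}\eps\right).
\]
The upper bound holds for every $\kappa\ge1$.
\end{theorem}
Appendix~\ref{app:cross} contains the proof. The hypothesis covers all $\kappa\ge2$, and it covers all $\kappa\ge1$ once $\rho\le c_0L^{-1/2}$. Unlike $N$, the quantity $N^\times$ grows without bound in $\kappa$.

\section{Conclusion}
The known-marginal advantage comes from knowing a measure that the data are guaranteed to cover. It does not require unbiased risk estimates, because two runs on one population share their bias. When the populations differ by a constant factor, the bias is no longer shared, and the worst-case replication cost rises by a factor $\Theta(\sqrt{\log M})$.

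We have not determined the rates for $M<\rho^{-2}$, or the rate across populations when $L^{-1/2}<\kappa-1<\rho/c_0$. The results are statistical: program \eqref{eq:program} has one variable for each hypothesis.

\appendix
\section{Proof map and result index}\label{app:map}
\begin{center}
\begin{tabular}{lll}
\toprule
Result & Main inputs & Location\\
\midrule
Theorem~\ref{thm:cover} & Lemmas~\ref{lem:risk}, \ref{lem:gradient}, \ref{lem:sampler} & Appendix~\ref{app:ensemble}\\
Theorem~\ref{thm:band}, upper bound & Theorem~\ref{thm:cover}, Lemma~\ref{lem:check} & Appendix~\ref{app:ensemble}\\
Theorem~\ref{thm:band}, lower bound & Lemmas~\ref{lem:noise}, \ref{lem:transfer}, \ref{lem:div} & Appendix~\ref{app:band}\\
Theorem~\ref{thm:cross}, upper bound & Lemma~\ref{lem:check} & Appendix~\ref{app:cross}\\
Theorem~\ref{thm:cross}, lower bound & Lemma~\ref{lem:noise}, Theorem~\ref{thm:band} & Appendix~\ref{app:cross}\\
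\bottomrule
\end{tabular}
\end{center}

\section{Quoted tools and the confidence term}
We use Pinsker's inequality, the standard bound
\begin{equation}\label{eq:hellinger}
\TV(P^{n},Q^{n})\le\sqrt n\,\|\sqrt P-\sqrt Q\|_2\qquad(n\ge1),
\end{equation}
and the following results.
\begin{enumerate}[label=(T\arabic*),leftmargin=*]
\item Sampling by clocks from $P$ has law $P$. With shared clocks, the outputs for $P$ and $Q$ differ with probability at most $2\TV(P,Q)$ \cite[Lemma D.1]{Zhang}.
\item (Efron--Stein.) Let $\Phi$ be a vector-valued function of a sample $S$ with independent entries, let $S'$ be an independent copy, and let $\Phi_{-i}$ be any function of $S$ that ignores entry $i$. Then $\E\|\Phi(S)-\Phi(S')\|^2\le2\sum_i\E\|\Phi(S)-\Phi_{-i}(S)\|^2$ \cite[Lemma D.2]{Zhang}.
\item One proper learner is accurate and replicable for every marginal with $O(((\log m)^2/\rho^2+\log(1/\delta))/\eps)$ samples \cite[Theorem 3.1]{Zhang}.
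\item There is an absolute $\beta>0$ such that, for every sufficiently large even $d$, some $3$-regular graph on $[d]$ has at least $\beta\min\{|U|,d-|U|\}$ edges leaving each vertex set $U$ \cite{Bollobas}.
\end{enumerate}

\begin{lemma}[Empirical check]\label{lem:check}
Let $n\ge8\log(8m/(\rho\delta))/\eps$. Suppose that, throughout the band, a proper learner has $\nu$-error above $\eps/(8\kappa)$ with probability at most $\rho/8$. Suppose also that its disagreement probability in one of the two interfaces is at most $\rho/2$. After the empirical check, it is valid in that interface.
\end{lemma}
\begin{proof}
A fixed hypothesis of $p$-error above $\eps$ has empirical error at most $\eps/2$ with probability at most $e^{-n\eps/8}$. The final output always has empirical error at most $\eps/2$, so a union bound gives accuracy.

A hypothesis of $\nu$-error at most $\eps/(8\kappa)$ has $p$-error at most $\eps/8$. It fails the check with probability at most $\exp((e-1)n\eps/8-n\eps/2)\le e^{-n\eps/4}$. Hence the check alters a run with probability at most $\rho/8+me^{-n\eps/4}\le\rho/4$. The total disagreement is at most $\rho/2+2\cdot\rho/4$.
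\end{proof}

The confidence term is necessary in both theorems by the usual argument. Let $p=\nu$ put masses $1-2\eps$ and $2\eps$ on two points, and take two targets that differ only on the lighter point. If that point is unseen, the output fails for one of the targets. Thus $2\delta\ge(1-2\eps)^n$, and $n=\Omega(\log(1/\delta)/\eps)$. Lower bounds for different terms may use different instances, since $N$ and $N^\times$ are suprema.

\section{The diverse ensemble}\label{app:ensemble}
Fix $h^*$ and $p\ge\nu$. Put
\[
R=d_\nu(f,h^*)=\sum_h\hat\pi_h\,d_\nu(h,h^*).
\]
Since $h^*$ is Boolean, $f(1-f)\le|f-h^*|$, and so $\int f(1-f)\,d\nu\le R$.

\begin{lemma}[Risk of the ensemble]\label{lem:risk}
Over the sample and the weights, $\E R\le16\log m/n$ and $\Pr[R>16\log(m/\delta)/n]\le\delta$.
\end{lemma}
\begin{proof}
Let $W_h=\sum_it_i^2\ind\{h(X_i)\ne Y_i\}$. Since $\int_0^1e^{-t^2}dt<3/4$ and $p\ge\nu$,
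\[
\E e^{-W_h}\le\bigl(1-d_p(h,h^*)/4\bigr)^n\le e^{-nd_\nu(h,h^*)/4}.
\]
Thus $\Xi=\max_h\{nd_\nu(h,h^*)/4-W_h\}$ satisfies $\E e^\Xi\le m$. The point mass at $h^*$ has $F=0$, so
\[
0\ge F(\hat\pi)\ge\sum_h\hat\pi_hW_h-\frac{nR}8-\log m\ge\frac{nR}8-\Xi-\log m.
\]
Jensen's inequality gives $\E\Xi\le\log m$, and Markov's gives $\Pr[\Xi>\log(m/\delta)]\le\delta$.
\end{proof}

The next lemma is the main step. It is deterministic, so it does not involve $p$.

\begin{lemma}[Sensitivity of the scores]\label{lem:gradient}
For a fixed sample, each $s_h$ is a smooth function of $t$, and
\[
\sum_{i=1}^n(\partial_is_h)^2\le\frac{576R}n,\qquad\text{where }\partial_i=\partial/\partial t_i.
\]
\end{lemma}
\begin{proof}
Let $V=\{v\in\mathbb R^H:\sum_hv_h=0\}$ and $f_v=\sum_hv_hh$. The derivative of $u_i$ in direction $v$ is $(1-2Y_i)f_v(X_i)$. The minimizer $\hat\pi$ is interior, because $x\log x$ has slope $-\infty$ at zero and the other terms of $F$ are polynomials in $\pi$. The Hessian of $F$ at $\hat\pi$ is the positive definite form
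\begin{equation}\label{eq:hessian}
B(v,v)=\sum_it_i^2f_v(X_i)^2+\frac n4\int f_v^2\,d\nu+\sum_h\frac{v_h^2}{\hat\pi_h},\qquad v\in V.
\end{equation}
By the implicit function theorem, $\hat\pi$ is smooth in $t$. Differentiating the stationarity condition gives
\begin{equation}\label{eq:stationary}
B(\partial_i\hat\pi,v)=-2t_i(1+u_i)(1-2Y_i)f_v(X_i)\qquad(v\in V).
\end{equation}

Fix $h$. Since $|h-g|=h+(1-2h)g$,
\[
\partial_is_h=\int\phi\,f_{\partial_i\hat\pi}\,d\nu,\qquad\phi=6(1-2h)f(1-f).
\]
Using $f(1-f)\le1/4$, we get $\int\phi^2d\nu\le9R$. This is where the vote is needed: with $g=f$ we would have $|\phi|=1$ everywhere.

Let $z\in V$ satisfy $B(z,v)=\int\phi f_v\,d\nu$ for all $v\in V$. Cauchy--Schwarz and the middle term of \eqref{eq:hessian} give
\[
B(z,z)=\int\phi f_z\,d\nu\le3\sqrt R\,\sqrt{4B(z,z)/n},
\]
so $B(z,z)\le36R/n$. Moreover $\partial_is_h=B(z,\partial_i\hat\pi)$. Apply \eqref{eq:stationary} with $v=z$, and then use the first term of \eqref{eq:hessian}:
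\[
\sum_i(\partial_is_h)^2\le16\sum_it_i^2f_z(X_i)^2\le16B(z,z)\le576R/n.\qedhere
\]
\end{proof}

\begin{lemma}[Sensitivity of the output law]\label{lem:sampler}
The level $\tau$ in \eqref{eq:sampler} is unique and is at most $\min_hs_h+\alpha/2$. The vector $\sqrt P$ is continuously differentiable in $t$, and
\[
\sum_i\|\partial_i\sqrt P\|_2^2\le\frac{4ek^2}{\alpha^2}\max_h\|\nabla_ts_h\|_2^2.
\]
\end{lemma}
\begin{proof}
Put $y_h=2(\tau-s_h)_+/\alpha$. As a function of $\tau$, the sum $\sum_hy_h^k$ vanishes up to $\min_hs_h$, has positive derivative afterwards, and is at least one at $\min_hs_h+\alpha/2$. This proves the first assertion. By the implicit function theorem $\tau$ is continuously differentiable, and so is $\sqrt{P(h)}=y_h^{k/2}$, because $k\ge4$.

Let $G=\max_h\|\nabla s_h\|$. Differentiating $\sum_hy_h^k=1$ gives $\sum_hy_h^{k-1}(\nabla\tau-\nabla s_h)=0$. Hence $\nabla\tau$ is a convex combination of the vectors $\nabla s_h$, and $\|\nabla\tau-\nabla s_h\|\le2G$. It follows that $\|\nabla\sqrt{P(h)}\|\le(2kG/\alpha)y_h^{k/2-1}$. Square and sum over $h$. H\"older's inequality gives $\sum_hy_h^{k-2}\le m^{2/k}\le e$.
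\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
\emph{Replicability.} Write $\Phi(S,t)=\sqrt P$, and let $\Phi_{-i}$ be its value when $t_i$ is replaced by zero. Then $\Phi_{-i}$ does not depend on observation $i$. With everything except $t_i$ fixed, Cauchy--Schwarz gives
\[
\|\Phi-\Phi_{-i}\|^2\le t_i\int_0^1\bigl\|\partial_i\Phi|_{t_i=x}\bigr\|^2dx.
\]
Averaging gives $\E\|\Phi-\Phi_{-i}\|^2\le\frac12\E\|\partial_i\Phi\|^2$. Apply (T2) for each fixed $t$, average over $t$, and use the three lemmas:
\[
\E\|\Phi(S,t)-\Phi(S',t)\|^2\le\E\sum_i\|\partial_i\Phi\|^2
\le\frac{4ek^2}{\alpha^2}\cdot\frac{576}n\cdot\frac{16\log m}n.
\]
By (T1), \eqref{eq:hellinger}, and Jensen's inequality, the disagreement probability is at most
$384\sqrt e\,k\sqrt{\log m}/(\alpha n)\le\rho$.

\emph{Accuracy.} With $u=|f-h^*|$ we have $|g-h^*|=3u^2-2u^3\le9u/8$. Hence $s_{h^*}\le9R/8$. Every possible output has $s_{\hat h}<\tau\le s_{h^*}+\alpha/2$, so
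\[
d_\nu(\hat h,h^*)\le s_{\hat h}+s_{h^*}\le\alpha/2+9R/4.
\]
By Lemma~\ref{lem:risk}, this is at most $\alpha$ with probability at least $1-\delta$.
\end{proof}

\begin{proof}[Upper bound in Theorem~\ref{thm:band}]
Apply Theorem~\ref{thm:cover} with parameters $(\eps/(8\kappa),\rho/8,\rho/2)$, followed by Lemma~\ref{lem:check}. Since $\log(8m/\rho)=O((\log m)^{3/2}/\rho)$, the budget is $O((\kappa(\log m)^{3/2}/\rho+\log(1/\delta))/\eps)$. The other term of the minimum is (T3).
\end{proof}

\section{Label noise inside a realizable class}\label{app:noise}
Both lower bounds use the following construction. Fix positive integers $d,T,K$. The \emph{cells} are $\cC=\{0\}\cup([d]\times[T])$, and \emph{block} $i$ consists of the cells $(i,x)$. A \emph{profile} is a map $f:\cC\to[0,1]$ with $f(0)=0$. Write $f(1|c)=f(c)$ and $f(0|c)=1-f(c)$.

Given a finite family $\cF$ of profiles, cut $[0,1]$ at all their values. Let $\cZ$ be the finite set of resulting open intervals, each with probability equal to its length. An instance is a cell together with $K$ \emph{tags}:
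\[
X=\cC\times\cZ^K,\qquad h_{f,\ell}(c,z)=\ind\{z_\ell\subseteq[0,f(c)]\},\qquad
H=\{h_{f,\ell}:f\in\cF,\ \ell\in[K]\}.
\]
Under the product law of the tags, $h_{f,\ell}(c,z)=y$ has probability $f(y|c)$.

Put
\[
q=100\eps/d,\qquad b=q/(\kappa T).
\]
Let $\nu$ give mass $1-qd$ to cell $0$ and mass $b$ to every other cell, with the product tag law in each cell. Consider a probability measure that lies between $\nu$ and $\kappa\nu$ off cell $0$ and has the product tag law on cell $0$. It belongs to $\cB(\nu,\kappa)$. Indeed, its mass on cell $0$ lies in $[1-qd,1-qd/\kappa]$, and $1-qd/\kappa\le\kappa(1-qd)$ because $qd\le1/2$. For a Boolean function $g$ on $X$, let $a_i(g)$ be the $\nu$-fraction of block $i$ on which $g=1$.

Let $D$ be a law on $\cC\times\{0,1\}$. We lift it to labeled instances in two ways. In both, first draw $(c,y)\sim D$.
\begin{itemize}
\item In the \emph{noisy lift} $D^0$, draw $z$ from the product law, independently of $(c,y)$.
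\item In the \emph{realizable lift} $D^{f,\ell}$, draw $z$ from the product law conditioned on $h_{f,\ell}(c,z)=y$. This requires $f(y|c)>0$ on the support of $D$.
\end{itemize}
The realizable lift has target $h_{f,\ell}$. Off cell $0$, its marginal has $\nu$-density
\begin{equation}\label{eq:density}
\frac{D(c,y)}{b\,f(y|c)},\qquad y=h_{f,\ell}(c,z).
\end{equation}

\begin{lemma}[Noise simulation]\label{lem:noise}
Let $D_1,D_2$ give cell $0$ the label zero, and suppose that $D_1(c,y),D_2(c,y)\le w_cf(y|c)$ for $c\ne0$. Put $W=\sum_{c\ne0}w_c\sqrt{f(c)(1-f(c))}$. Then
\[
\TV\left(\frac1K\sum_{\ell=1}^K(D_1^{f,\ell})^n\otimes(D_2^{f,\ell})^n,\ (D_1^0)^n\otimes(D_2^0)^n\right)
\le\frac{e^{2nW}}{2\sqrt K}.
\]
\end{lemma}
\begin{proof}
The $2n$ pairs $(c_i,y_i)$ have the same law on both sides. Condition on them. The likelihood ratio of the tags is $K^{-1}\sum_\ell U_\ell$, where
\[
U_\ell=\prod_{i=1}^{2n}\frac{\ind\{h_{f,\ell}(c_i,z_i)=y_i\}}{f(y_i|c_i)}.
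\]
Under the product law the $U_\ell$ are independent, because they read different tags. Each has mean one and second moment $\prod_if(y_i|c_i)^{-1}$. The conditional total variation is therefore at most $(2\sqrt K)^{-1}\prod_if(y_i|c_i)^{-1/2}$. These $2n$ factors are independent, and each has expectation at most
\[
1+\sum_{c\ne0}w_c\bigl(\sqrt{f(c)}+\sqrt{1-f(c)}-1\bigr)\le1+W.
\]
The last step is the inequality $(1-\sqrt f)(1-\sqrt{1-f})\ge0$.
\end{proof}

Two conventions apply below. First, a learner is extended arbitrarily to nonrealizable samples. Since $X$ is finite, there are finitely many maps from samples to outputs, so we may assume that the seed takes finitely many values. Lemma~\ref{lem:noise} will be applied separately for each seed, which is why a constant bound on the total variation suffices.

Second, each construction has $|H|\le e^{Cd}/\rho$ for an absolute $C$ that does not depend on $c_0$. We take $d$ to be the largest even integer with $e^{Cd}\le\sqrt M$. On \eqref{eq:domain}, this gives $|H|\le M$ and $d=\Theta(L)$. It also makes $d$ larger than any required constant when $c_0$ is small.

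\section{The lower bound for one population}\label{app:band}
Suppose that a valid learner for the instance below has
\begin{equation}\label{eq:few}
nq\le2^{-21}\min\{d/\rho^2,\ \kappa\sqrt d/\rho\}.
\end{equation}
We derive a contradiction. Since $q=100\eps/d$, this proves the remaining part of Theorem~\ref{thm:band}. Set
\[
j=\lceil\rho\sqrt d\rceil\le d/2,\qquad T=\left\lceil\frac j{\rho\sqrt d}\right\rceil,
\qquad\text{so that}\qquad\frac1{\rho\sqrt d}\le\frac Tj\le\frac2{\rho\sqrt d}.
\]

\subsection{A three-stage path for each block}
Write $[x]_0^1$ for $x$ clipped to $[0,1]$. For $\omega\in[0,3]^d$, define a law $D_\omega$ on $\cC\times\{0,1\}$ as follows. Block $i$ has mass $q\theta_i^2$, spread equally over its cells, and cell $0$ has the remaining mass. Labels follow the profile $f_\omega$. Here
\[
\theta_i=\max\{\kappa^{-1/2},\,1-\omega_i,\,\omega_i-2\},\qquad
f_\omega(i,x)=\sin^2\left(\frac\pi2\bigl[T(\omega_i-1)-(x-1)\bigr]_0^1\right).
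\]
On the \emph{outer stages} $[0,1]$ and $[2,3]$, the block has constant label zero or one, respectively, and only its mass changes. On the \emph{middle stage} $[1,2]$, its cells have mass $b$ and change their labels one after another. At $\omega_i\in\{0,3\}$ the block has mass $q$.

Suppose that some coordinates move within their outer stages. The square roots of the block masses are $\sqrt q$-Lipschitz. So is $\sqrt{1-q\|\theta\|^2}$, whose gradient has norm at most $q\sqrt d/\sqrt{1-qd}\le\sqrt q$. Hence $\sqrt{D_\omega}$ is $\sqrt{2q}$-Lipschitz in Euclidean norm. Suppose instead that some coordinates move within the middle stage. Only one cell in each block changes at a time, so $\sqrt{D_\omega}$ has Lipschitz constant $\sqrt b\,\pi T/2\le2\sqrt{qT/\kappa}$. By \eqref{eq:hellinger} and \eqref{eq:few}, the map $\omega\mapsto(D_\omega^0)^n$ is Lipschitz in total variation, with respective constants
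\begin{equation}\label{eq:lipschitz}
\Lambda_{\rm out}=\sqrt{2nq}\le2^{-10}\sqrt d/\rho,\qquad
\Lambda_{\rm mid}=2\sqrt{nqT/\kappa}\le2^{-9}\sqrt j/\rho.
\end{equation}

Call $\omega$ \emph{admissible} if at most $j$ of its coordinates lie in $(1,2)$. Obtain $\tilde\omega$ by rounding those coordinates down to multiples of $1/\lceil j/\rho\rceil$. Take
\[
\cF=\{f_{\tilde\omega}:\omega\text{ admissible}\},\qquad K=\lceil64e^{4d}\rceil.
\]
Then $|\cF|\le3^d(j/\rho)^j$. Since $j\le1+\rho\sqrt d$ and $\rho\log(1/\rho)\le1$, we have $j\log(j/\rho)\le\log(1/\rho)+O(d)$. Thus $|H|\le e^{Cd}/\rho$.

\subsection{Transferring validity to the noisy family}
For a fixed seed, let $P_\omega(g)$ be the probability of output $g$ on a sample from $(D_\omega^0)^n$. Define
\[
\chi(x)=[4x-2]_0^1,\qquad G_i(\omega)=\sum_ga_i(g)\,\chi(P_\omega(g)).
\]
At most one summand is nonzero, so $0\le G_i\le1$. If $P_\omega(g)\ge3/4$, then $G_i(\omega)=a_i(g)$.

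\begin{lemma}[Stability and accuracy under noise]\label{lem:transfer}
For every admissible $\omega$,
\begin{gather}
\Pr_r\Bigl[\max_gP_\omega(g)\le3/4\Bigr]\le8\rho,\label{eq:stable}\\
\E_r\Bigl[\sum_{i:\,\omega_i=0}G_i(\omega)+\sum_{i:\,\omega_i=3}(1-G_i(\omega))\Bigr]\le d/50.\label{eq:accurate}
\end{gather}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:noise} with $D_1=D_2=D_{\tilde\omega}$ and $f=f_{\tilde\omega}$, taking $w_c$ to be the mass of cell $c$. At most $j$ cells have $0<f(c)<1$, and each has mass $b$. So $nW\le njb\le d$ by \eqref{eq:few}, and the bound of the lemma is at most $1/16$. Also $\|\omega-\tilde\omega\|\le\rho/\sqrt j$, so rounding changes the law of each noisy sample by at most $2^{-9}$. Hence a pair of samples from $D_\omega^0$ is within total variation $1/8$ of a pair from $D_{\tilde\omega}^{f,\ell}$ with a common uniform $\ell$. By \eqref{eq:density}, these realizable laws have their marginals in the band.

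If a seed has $\max_gP_\omega(g)\le3/4$, two noisy runs disagree with probability at least $1/4$. Two realizable runs then disagree with probability at least $1/8$. The average of this last probability over seeds is at most $\rho$, which proves \eqref{eq:stable}.

Put $e(g)=\sum_{\omega_i=0}a_i(g)+\sum_{\omega_i=3}(1-a_i(g))$. Under each of the realizable laws, $g$ has error at least $qe(g)$. Thus $e(g)>d/100$ is an accuracy failure. If a seed has $P_\omega(g)>3/4$ for such a $g$, its realizable failure probability is at least $5/8$. Those seeds have mass at most $2\delta$. The left side of \eqref{eq:accurate} is therefore at most $d(1/100+8\rho+2\delta)\le d/50$.
\end{proof}

\begin{lemma}[Divergence bound]\label{lem:div}
Fix the coordinates outside $I\subseteq[d]$. Let those in $I$ be independent, each uniform on a prescribed stage. Suppose that all resulting $\omega$ are admissible and that $(D_\omega^0)^n$ is $\Lambda$-Lipschitz in $\omega_I$. Then, with $\partial_i=\partial/\partial\omega_i$,
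\[
\E_{r,\omega_I}\sum_{i\in I}\partial_iG_i(\omega)\le32\rho\Lambda\sqrt{|I|}.
\]
\end{lemma}
\begin{proof}
Each function $\chi(P_\omega(g))$ is $4\Lambda$-Lipschitz in $\omega_I$, and hence differentiable almost everywhere. At such points its gradient vanishes if its value is $0$ or $1$. So at most one $g$ has a nonzero gradient, and only when $1/2<\max_gP_\omega(g)<3/4$. For that $g$, Cauchy--Schwarz gives $\sum_{i\in I}a_i(g)\,\partial_i\chi(P_\omega(g))\le4\Lambda\sqrt{|I|}$. Average this bound using \eqref{eq:stable}.
\end{proof}

\subsection{Integrating along the path}
For $J\subseteq[d]$, let $\Pi_J$ be the following product law on $[0,3]^d$. Coordinates in $J$ are uniform on $[1,2]$. Every other coordinate is, with probability $1/4$ each, equal to $0$, equal to $3$, uniform on $[0,1]$, or uniform on $[2,3]$. Choose a uniform set $J$ of size $j-1$, a uniform $i\notin J$, and $\omega\sim\Pi_J$. For $x\in[0,3]$, put
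\[
\gamma(x)=\E_{r,J,i,\omega}\,G_i(\omega\text{ with }\omega_i\text{ replaced by }x).
\]
Every parameter that occurs here is admissible.

\emph{Endpoints.} Averaging \eqref{eq:accurate} over $J$ and $\omega$ gives $\frac14(d-j+1)(\gamma(0)+1-\gamma(3))\le d/50$. Since $j\le d/2$,
\begin{equation}\label{eq:gap}
\gamma(3)-\gamma(0)\ge21/25.
\end{equation}

\emph{Middle stage.} The function $G_i$ is Lipschitz, so $\gamma(2)-\gamma(1)=\E\,\partial_iG_i(\omega)$ with $\omega\sim\Pi_I$ and $I=J\cup\{i\}$. Given $I$ and $\omega$, the index $i$ is uniform in $I$. Lemma~\ref{lem:div} and \eqref{eq:lipschitz} give
\[
\gamma(2)-\gamma(1)\le32\rho\Lambda_{\rm mid}/\sqrt j\le1/16.
\]

\emph{Outer stages.} For $\omega\sim\Pi_J$, let $I$ be the set of coordinates in $(0,1)\cup(2,3)$. Condition on $J$, on $I$, on the stages of the coordinates in $I$, and on all other coordinates. Lemma~\ref{lem:div} and \eqref{eq:lipschitz} give
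\[
\gamma(1)-\gamma(0)+\gamma(3)-\gamma(2)=\frac4{d-j+1}\,\E\sum_{i\in I}\partial_iG_i(\omega)
\le\frac8d\cdot32\rho\Lambda_{\rm out}\sqrt d\le\frac14.
\]
Adding the stages gives $\gamma(3)-\gamma(0)\le5/16$, contrary to \eqref{eq:gap}. This completes the proof of Theorem~\ref{thm:band}.\qed

\section{Replication across populations}\label{app:cross}
\subsection{A control variate with bounded bias}
\begin{proof}[Upper bound in Theorem~\ref{thm:cross}]
For a score vector $s$, let $\Gamma_s(h)\propto e^{-\lambda s_h}$. Put $s^*_h=d_\nu(h,h^*)$ and $R=d_\nu(g,h^*)$. Since $p\ge\nu$, a union bound gives $\Pr[R>x]\le me^{-n_0x}$. Hence $\E R\le a/n_0$, where $a=1+\log m$.

Condition on $g$. The function $Z_h=\ind\{h\ne h^*\}-\ind\{h\ne g\}$ is bounded by one in absolute value and vanishes where $g=h^*$. Also $\int Z_h\,d\nu=s_h^*-d_\nu(h,g)$. The conditional mean $\bar s_h$ of \eqref{eq:control} therefore satisfies
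\[
|\bar s_h-s_h^*|=\Bigl|\int Z_h\,d(\nu-p/\kappa)\Bigr|\le(1-1/\kappa)R.
\]
Differentiating $\Gamma$ along the segment from $\bar s$ to $s^*$ gives $\TV(\Gamma_{\bar s},\Gamma_{s^*})\le\lambda\|\bar s-s^*\|_\infty\le\lambda(1-1/\kappa)R$.

The fluctuation $\xi=s-\bar s$ is treated as in \cite[Lemma E.1]{Zhang}. We have $\E_pZ_h^2\le\kappa R$, and $e^x\le1+x+x^2$ for $|x|\le1$. So if $n_0\ge\lambda$, then $\E[e^{-\lambda\xi_h}\mid g]\le e^{\lambda^2R/n_0}$. In the identity
\[
\KL(\Gamma_{\bar s}\|\Gamma_s)=\lambda\sum_h\Gamma_{\bar s}(h)\xi_h+\log\sum_h\Gamma_{\bar s}(h)e^{-\lambda\xi_h},
\]
the first term has conditional mean zero. By Jensen's inequality, the second has conditional mean at most $\lambda^2R/n_0$. Pinsker's inequality and averaging over $g$ now give
\[
\E\TV(\Gamma_s,\Gamma_{s^*})\le\lambda\bigl(\sqrt a+(1-1/\kappa)a\bigr)/n_0.
\]
Choose $n_0$ so that this is at most $\rho/16$. On \eqref{eq:domain}, a value $n_0=O((L^{3/2}+(\kappa-1)L^2)/(\eps\rho))$ suffices.

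The law $\Gamma_{s^*}$ does not depend on $p$. By (T1), each run differs from the clock sample of this law with probability at most $\rho/8$. Any two runs therefore disagree with probability at most $\rho/4$. Finally, $\Gamma_{s^*}\{h:s^*_h>\eps/(8\kappa)\}\le me^{-\lambda\eps/(8\kappa)}=\rho/16$. So the output has $\nu$-error above $\eps/(8\kappa)$ with probability at most $\rho/8$. Increase $n_0$ if necessary and apply Lemma~\ref{lem:check}.
\end{proof}

\subsection{A patch of noise moving on an expander}
\begin{proof}[Lower bound in Theorem~\ref{thm:cross}]
Since $N^\times\ge N$, Theorem~\ref{thm:band} supplies the terms $L^{3/2}/(\eps\rho)$ and $\log(1/\delta)/\eps$. This settles the case $\kappa-1\le L^{-1/2}$. Now let $\kappa-1\ge\rho/c_0$, and use the construction of Appendix~\ref{app:noise} with
\[
\eta=\log\min\{\kappa,2\},\qquad A=\lceil8/\eta\rceil,\qquad T=\lfloor1/(16\rho)\rfloor.
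\]
We have $\eta\ge(\log2)\min\{\kappa-1,1\}$, so $A\rho\le13c_0$. We show that no learner with $nb\le\eta d$ is valid across populations. Since $\kappa\eta\ge(\kappa-1)\log2$, this gives
\[
n>\frac{\kappa\eta Td^2}{100\eps}=\Omega\left(\frac{(\kappa-1)L^2}{\eps\rho}\right).
\]

\emph{States and paths.} For $\sigma\in\mathbb Z^d$, define
\[
f_\sigma(i,x)=\frac1{1+e^{\eta(x-\sigma_i)/2}},\qquad
D_\sigma(c,y)=e^{\eta/2}b\,f_\sigma(y|c)\quad(c\ne0),
\]
with the remaining mass on $(0,0)$. Put the graph from (T4) on the set $[d]$ of blocks. For $v\in\{0,1\}^d$ and $u\in[d]$, let
\[
\sigma(v,u)_i=\begin{cases}-A\dist(u,i),&v_i=0,\\ T+1+A\dist(u,i),&v_i=1.\end{cases}
\]
In this state, a cell of block $i$ has a label other than $v_i$ with probability at most $e^{-4\dist(u,i)}$.

A \emph{step} changes every coordinate of $\sigma$ by at most one. If $u'$ is adjacent to $u$, the straight path from $\sigma(v,u)$ to $\sigma(v,u')$ has $A$ steps. If $v^u$ denotes $v$ with bit $u$ flipped, the straight path from $\sigma(v,u)$ to $\sigma(v^u,u)$ has $T+1$ steps. Let $\cF$ consist of the profiles on all these paths, and let $K=\lceil4e^{208d}\rceil$. Then $|\cF|\le2^dd(3A+T+2)$, so $|H|\le e^{Cd}/\rho$.

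\emph{Total noise.} Let $\sigma$ lie on a path that starts at $\sigma(v,u)$. At cell $(i,x)$ we have $\sqrt{f_\sigma(1-f_\sigma)}\le e^{-\eta|x-\sigma_i|/4}$. Summed over its cells, block $u$ contributes at most $1+8/\eta\le9/\eta$. A block at distance $l\ge1$ from $u$ has $\sigma_i\le-A(l-1)$ or $\sigma_i\ge T+1+A(l-1)$, so it contributes at most $4e^{-2(l-1)}/\eta$. There are at most $3\cdot2^{l-1}$ such blocks. Therefore
\begin{equation}\label{eq:total-noise}
\sum_c\sqrt{f_\sigma(c)(1-f_\sigma(c))}\le\frac1\eta\left(9+\frac{12}{1-2e^{-2}}\right)\le\frac{26}\eta.
\end{equation}

\emph{One step is one change of population.} Let $\sigma,\sigma'$ be equal or consecutive on a path. The function $\log f_\sigma(y|(i,x))$ is $(\eta/2)$-Lipschitz in $\sigma_i$. So both $D=D_\sigma$ and $D=D_{\sigma'}$ satisfy
\[
b\,f_\sigma(y|c)\le D(c,y)\le e^\eta b\,f_\sigma(y|c)\qquad(c\ne0).
\]
By \eqref{eq:density}, the lifts $D_\sigma^{f_\sigma,\ell}$ and $D_{\sigma'}^{f_\sigma,\ell}$ have their marginals in the band. They also have the \emph{same target} $h_{f_\sigma,\ell}$. Apply Lemma~\ref{lem:noise} with $w_c=2b$. By \eqref{eq:total-noise}, $nW\le52d$. Hence, for uniform $\ell$, this pair of realizable samples is within total variation $1/4$ of $(D_\sigma^0)^n\otimes(D_{\sigma'}^0)^n$.

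For a fixed seed, let $g_\sigma$ be a most likely output on $(D_\sigma^0)^n$, with ties broken in a fixed order. Independent draws from two laws disagree with probability at least $1/2$ if the chosen modes differ, or if either mode has mass at most $1/2$. For such a seed, the realizable runs disagree with probability at least $1/4$. Validity across populations therefore gives
\begin{equation}\label{eq:step}
\Pr_r[g_\sigma\ne g_{\sigma'}]\le4\rho,\qquad
\Pr_r[g_\sigma\text{ has mass at most }1/2]\le4\rho.
\end{equation}

\emph{A typical block is labeled correctly.} Let $\sigma=\sigma(v,u)$, write $g_{v,u}=g_\sigma$, and put $h=h_{f_\sigma,\ell}$. Compare a run on $D_\sigma^{f_\sigma,\ell}$ with a run that has target $h$ and marginal equal to $\kappa\nu$ off cell $0$. The latter marginal gives each block mass $q$. With probability at least $1-\delta-\rho$, the second run is accurate and the first agrees with it. The output $g$ of the first run then satisfies $\sum_i|a_i(g)-a_i(h)|\le d/100$. Also $\sum_i|a_i(h)-v_i|\le\sum_ie^{-4\dist(u,i)}\le2$. For $d\ge200$ we obtain $\sum_i|a_i(g)-v_i|\le d/50$.

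Suppose that, for some seed, $g_{v,u}$ has mass above $1/2$ and violates this inequality. The realizable run then violates it with probability at least $1/4$. Such seeds have mass at most $4(\delta+\rho)$. Together with \eqref{eq:step}, this gives, for all $v$ and $u$,
\begin{equation}\label{eq:typical}
\E_r\frac1d\sum_i|a_i(g_{v,u})-v_i|\le\frac1{50}+8\rho+4\delta.
\end{equation}

\emph{The block under the patch is not.} From now on, $v,u,u'$ are independent and uniform. By \eqref{eq:step}, $g_{v,u}=g_{v^u,u}$ except with probability $4(T+1)\rho$. The bits $v_u$ and $(v^u)_u$ are opposite, and $v^u$ has the same law as $v$. Hence
\begin{equation}\label{eq:patch}
\E|a_u(g_{v,u})-v_u|\ge\frac{1-4(T+1)\rho}2\ge\frac13.
\end{equation}

\emph{The output rarely depends on the position of the patch.} Fix $r$ and $v$, and partition $[d]$ into the level sets $U$ of $u\mapsto g_{v,u}$. By (T4),
\[
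\Pr_{u,u'}[g_{v,u}\ne g_{v,u'}]=\sum_U\frac{|U|(d-|U|)}{d^2}
\le\frac1{\beta d}\sum_U\#\{\text{edges leaving }U\}.
\]
There are $3d$ directed edges. By \eqref{eq:step}, each joins two different level sets with probability at most $4A\rho$ over the seed. Thus $\Pr[g_{v,u}\ne g_{v,u'}]\le12A\rho/\beta\le156c_0/\beta$.

Since $u$ is independent of $u'$, inequality \eqref{eq:typical} bounds $\E|a_u(g_{v,u'})-v_u|$. Comparing with \eqref{eq:patch} gives
\[
\frac13\le\frac1{50}+8\rho+4\delta+\frac{156c_0}\beta,
\]
which is false for sufficiently small $c_0$.
\end{proof}

\end{document}
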